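# Guaranteed descent on the modularity landscape using a Gaussian double well

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a network are often found by maximizing the modularity $Q$. Boyd, Bae, Tai, and Bertozzi wrote $1-Q$ as a balanced total variation energy, showed that its symmetric convex relaxations are minimized by a constant, and replaced it with a nonconvex Ginzburg–Landau functional. Their justification is $\Gamma$-convergence, which concerns global minimizers and does not distinguish between potentials.

We ask what local descent achieves on this landscape, and which potential is best for it. Start at the constant, strengthen the potential in small steps, and each time move to any local minimizer of no greater energy. With a suitable double well and the matching volume term, recursive bipartitioning by this rule gives $Q\ge 1-O(\sqrt\delta\log(1/\delta))$ on every graph whose maximum modularity is at least $1-\delta$. The exponent $1/2$ is sharp. In a class containing the quartic and double-obstacle wells, exactly one potential attains it: the square of the Gaussian isoperimetric profile. We also prove a guarantee, with a smaller exponent, for the original multiclass functional.

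## 1. Introduction

Community detection seeks a division of a network into groups with few edges between them. Modularity [19] is a standard score for such divisions. Maximizing it is NP-hard [7], and little is guaranteed about the local methods used on large networks. We work in the following setting.

**Definition 1.1.** The graph $G$ has $N$ nodes and symmetric weights $w_{ij}\ge0$, with loops allowed. Its degrees $k_i=\sum_jw_{ij}$ are positive and sum to $2m$. We put $p_{ij}=w_{ij}/2m$, $\mu_i=k_i/2m$, and $\mu(A)=\sum_{i\in A}\mu_i$.

Fix a resolution $\gamma>0$. By the balanced total variation (TV) formula of [6], the modularity of a partition $A_1,\dots,A_{\hat n}$ satisfies
$$1-Q=\sum_\ell\sum_{i\in A_\ell,\ j\notin A_\ell}p_{ij}+\gamma\sum_\ell\mu(A_\ell)^2.\tag{1.1}$$
We call this the *deficit*, and write $Q^*$ for the maximum modularity.

Boyd et al. [6], building on Hu et al. [13], proved that every convex extension of (1.1) which is symmetric in the labels is minimized by a constant matrix. They therefore passed to a Ginzburg–Landau functional, with a multiwell potential of strength $1/\epsilon$. Its global minimizers converge to optimal partitions as $\epsilon\to0$, whatever the shape of the potential.

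An algorithm, however, finds local minimizers. We ask whether descent from the uninformative constant must lead to a good one when $\epsilon$ is lowered gradually, and whether the potential then matters. Both answers are yes.

Our main tool is an inequality for the potential
$$P_*(y)=\exp\big(-\Phi^{-1}(y)^2\big),$$
where $\Phi$ is the standard normal distribution function. At every local minimizer of a two-class functional, on every graph, the potential energy is at most the Dirichlet energy plus $1-Q^*$. From it we deduce that recursive descent has deficit $O\big(\sqrt{1-Q^*}\,\log\frac1{1-Q^*}\big)$, however the local minimizers are chosen. The number of communities need not be known. We then show that every other double well in a natural class has a worst-case exponent strictly below $1/2$.

Earlier theory for graph Ginzburg–Landau functionals [2] includes small-$\epsilon$ and large-graph limits [20, 22]. We know of no previous worst-case bound on the modularity that descent on them produces. Lowering $\epsilon$ is an instance of graduated nonconvexity [3], which has been studied for spin glasses by replica methods [21]. The closest guarantee is that of Kawase, Matsui, and Miyauchi [14], following [9]. It has the same order as ours as $Q^*\to1$, and is obtained by solving a semidefinite program and rounding at random. The closest landscape result is that of Mei et al. [15], for whom local optima with $k$ variables per node are within $O(1/k)$ of a semidefinite optimum. Here there is one variable per node, and rounding is a threshold at $1/2$.

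Several ingredients are borrowed. Testing a Hessian against a semidefinite solution is the method of [15]. The differential equation of the Gaussian profile is central in Bobkov's work [4], and Eldan and Naor [11] round semidefinite solutions with noise whose amplitude is this profile. Our multiclass variation is a step of stochastic localization [10]. Our uniqueness theorem is similar in spirit to the characterization of the Gaussian kernel in scale-space theory [1].

Section 2 introduces the functionals. Section 3 proves the stability inequality and its first consequences. Section 4 gives the scheme and the two main results, Theorems 4.1 and 4.3. Section 5 contains examples, and Section 6 concludes. The proof of Theorem 4.3 is in the appendix.

## 2. Ginzburg–Landau Energies: Continuum and Discrete

For the continuum energy $\int|\nabla u|^2+P(u)/\epsilon$, a flat interface divides its energy equally between the two terms, and the total grows like $\epsilon^{-1/2}$. Modica [16] showed that bounded entire critical points satisfy $|\nabla u|^2\le P(u)/\epsilon$. We need an integrated inequality in the opposite direction, because the potential term determines how fast the energy rises as $\epsilon$ falls.

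We use two graph functionals. Both have the form $F_\epsilon=R+V/\epsilon$, where $R$ is a Dirichlet energy $E$ plus a balance term.

**Definition 2.1 (multiclass functional).** Let each $u_i$ lie in the probability simplex of $\mathbb R^{\hat n}$, and let $P\ge 0$ vanish exactly at its corners. Put
$$E=\frac12\sum_{ij}p_{ij}|u_i-u_j|^2,\qquad V=\sum_i\mu_iP(u_i),\qquad R=E+\gamma\Big|\sum_i\mu_iu_i-\frac{\mathbf 1}{\hat n}\Big|^2 .$$

On partition matrices, $1-Q=R+\gamma/\hat n$. Up to normalization, $F_\epsilon$ is the functional of [6, §3.3], with the potential infinite off the simplex and weighted by degree. Remark 4.4 treats equal weights.

**Definition 2.2 (two-class functional).** A *double well* is a function $P=g^2$, where $g$ is continuous and concave on $[0,1]$ and $C^2$ on $(0,1)$, with $g(1-y)=g(y)$, $g(0)=0$, and $g(1/2)=1$. Let $\Psi(y)=\int_0^yg\big/\int_0^1g$. For a set of nodes $B$ and $u\in[0,1]^B$, put
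$$E=\sum_{i,j\in B}p_{ij}(u_i-u_j)^2,\qquad V=\sum_{i\in B}\mu_iP(u_i),$$
$$Z=\sum_{i\in B}\mu_i\big(\Psi(u_i)-\tfrac12\big),\qquad R=E+2\gamma Z^2 .$$

Examples are the quartic $16y^2(1-y)^2$, the double obstacle $4y(1-y)$, and $P_*$. Compared with Definition 2.1 at $\hat n=2$, the change is that volume is measured through $\Psi$, much as in volume-preserving phase fields [8]. This leaves the $\Gamma$-limit unchanged, and Section 5 shows why it is needed. If $\chi\in\{0,1\}^B$, then splitting the community $B$ according to $\chi$ changes the deficit by
$$R(\chi)-\tfrac{\gamma}{2}\mu(B)^2.\tag{2.1}$$

**Definition 2.3.** Let $T\ge1$ be an integer and $\epsilon_t=T/t$. A *continuation path* is a sequence $u^0,\dots,u^T$ such that:

1. $u^0$ is constant, with entries $1/\hat n$ in Definition 2.1 and $1/2$ in Definition 2.2.
2. For $t\ge1$, $u^t$ is a local minimizer of $F_{\epsilon_t}$ and $F_{\epsilon_t}(u^t)\le F_{\epsilon_t}(u^{t-1})$.

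Any descent method that ends at local minimizers produces such a path.

Our estimates use the semidefinite relaxation of [9, 14]:
$$\delta=\min\Big\{\sum_{ij}\big[p_{ij}(1-X_{ij})+\gamma\mu_i\mu_jX_{ij}\big]\ :\ X\succeq0,\ X_{ii}=1,\ X_{ij}\ge0\Big\}.\tag{2.2}$$
Every summand is nonnegative. The diagonal terms and the matrices of partitions show that
$$\gamma/N\le\delta\le1-Q^*.$$
Fix a minimizer $X$, and let $\delta_B$ be the part of the sum with $i,j\in B$. Then $\sum_B\delta_B\le\delta$ for any family of disjoint sets $B$. The matrix $X$ appears only in proofs.

## 3. Stability Theorem and its Consequences

### 3.1. The Gaussian double well

Let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric profile. Then
$$I'=-\Phi^{-1},\qquad II''=-1,\qquad I^2\le\frac1{2\pi},\qquad P_*=2\pi I^2 .$$
Both $I$ and $II'$ extend continuously by zero to the endpoints. The volume function of $P_*$ satisfies $\Psi'=2\sqrt\pi\,I$, that is, $\Psi(\Phi(x))=\Phi(\sqrt2x)$.

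**Theorem 3.1 (stability inequality).** *Let $P=P_*$ in Definition 2.2. For every $G$, $B$, and $\epsilon>0$, every local minimizer of $F_\epsilon$ satisfies*
$$V/\epsilon\le E+\delta_B.$$

The proof also applies to $\gamma=0$, where $X_{ij}\equiv1$ gives $\delta=0$. Without a balance term, the potential therefore holds at most half of the energy of any local minimizer on any graph.

*Proof.* Write $I_i=I(u_i)$ and $J_i=(II')(u_i)$. Define
$$\mathcal Lf=\sum_{ij}X_{ij}I_iI_j\,\partial_i\partial_jf-\sum_iJ_i\,\partial_if,$$
where the sums run over the free coordinates, those with $0<u_i<1$. At a local minimizer, the gradient in these coordinates vanishes and the Hessian is positive semidefinite. Since $X\succeq0$, we have $\mathcal LF_\epsilon\ge0$ there. It thus suffices to show that, at every $u$,
$$\mathcal LF_\epsilon\le2E-2V/\epsilon+\tfrac4\pi\delta_B.\tag{3.1}$$

For the Dirichlet term, note that $(II')'=I'^2-1$. By Cauchy–Schwarz,
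$$(u_i-u_j)(J_i-J_j)=(u_i-u_j)\int_{u_j}^{u_i}(I'^2-1)\ \ge\ (I_i-I_j)^2-(u_i-u_j)^2.\tag{3.2}$$
Hence, whether or not $u_i$ and $u_j$ are free,
$$\begin{aligned}\mathcal L(u_i-u_j)^2&=2(I_i-I_j)^2+4(1-X_{ij})I_iI_j-2(u_i-u_j)(J_i-J_j)\\&\le2(u_i-u_j)^2+\tfrac2\pi(1-X_{ij}).\end{aligned}$$

For the potential term,
$$I^2P_*''-II'P_*'=2\pi\big[I^2(2I'^2-2)-2I^2I'^2\big]=-2P_*,$$
so $\mathcal LV=-2V$.

For the balance term, $I^2\Psi''-II'\Psi'=0$, so $\mathcal LZ=0$. Since $0\le I\Psi'\le\pi^{-1/2}$ and $X_{ij}\ge0$,
$$\mathcal L(2\gamma Z^2)=4\gamma\sum_{i,j\in B}X_{ij}\mu_i\mu_j\,(I\Psi')(u_i)\,(I\Psi')(u_j)\le\frac{4\gamma}\pi\sum_{i,j\in B}\mu_i\mu_jX_{ij}.$$
Adding the three estimates gives (3.1). ∎

### 3.2. Growth of the energy along a path

The next lemma applies to both functionals.

**Lemma 3.2.** *Let $0<\theta<1$, $a\ge0$, and $v>0$. Suppose that a continuation path has $V(u^0)\le v$ and*
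$$V(u^t)/\epsilon_t\le\theta\big(F_{\epsilon_t}(u^t)+a\big)\qquad(1\le t\le T).$$
*Then $F_1(u^T)\le2^{1+\theta}v^\theta(a+v/T)^{1-\theta}$.*

*Proof.* Let $f_t=F_{\epsilon_t}(u^t)$. Since $R(u^0)=0$, we have $f_1\le v/T$. The descent condition gives
$$f_{t+1}\le f_t+\frac1t\,\frac{V(u^t)}{\epsilon_t}.$$
Using $V(u^t)/\epsilon_t\le f_t$, we get $f_t\le vt/T$. This settles the case $a\ge v$. Using the hypothesis instead, we get
$$f_{t+1}+a\le(1+\theta/t)(f_t+a).$$
If $a<v$, let $s=\lfloor aT/v\rfloor+1\le T$. Then $f_s+a\le2vs/T$, and
$$\sum_{t=s}^{T-1}\frac1t\le\log\frac{T-1/2}{s-1/2}\le\log\frac{2T}s.$$
Thus $f_T\le2^{1+\theta}v(s/T)^{1-\theta}$. Finally, $s/T\le a/v+1/T$. ∎

**Proposition 3.3 (one split).** *Let $P=P_*$, let $u=u^T$ end a continuation path on $B$, and let $\chi_i=\mathbf 1\{u_i>1/2\}$. Then*
$$R(\chi)\le(6+2\gamma)\sqrt{\mu(B)\big(\delta_B+\mu(B)/T\big)}.\tag{3.3}$$

*Proof.* By Theorem 3.1, Lemma 3.2 applies with $\theta=1/2$, $a=\delta_B$, and $v=\mu(B)$. So $F_1(u)$ is at most three times the square root in (3.3).

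Let $s_i=|u_i-\chi_i|\le1/2$. Concavity of $\sqrt{P_*}$ gives $P_*(u_i)\ge4s_i^2$. Convexity of $\Psi$ on $[0,1/2]$ and symmetry give $|\Psi(u_i)-\chi_i|\le s_i$. Therefore
$$E(\chi-u)+2\gamma\big(Z(\chi)-Z(u)\big)^2\le(4+2\gamma)\sum_{i\in B}\mu_is_i^2\le(1+\gamma/2)V(u).$$
The triangle and Cauchy–Schwarz inequalities now yield
$$R(\chi)\le\Big(\sqrt{R(u)}+\sqrt{(1+\gamma/2)V(u)}\Big)^2\le(2+\gamma/2)F_1(u),\tag{3.4}$$
and (3.3) follows. ∎

### 3.3. The multiclass functional

The same strategy works for the quadratic balance term of [6], with all classes treated at once.

**Theorem 3.4.** *In Definition 2.1, take $P(y)=\sum_\ell\sqrt{y_\ell(1-y_\ell)}$. Follow any continuation path, and assign each node $i$ to a largest entry of $u^T_i$. The resulting partition satisfies*
$$1-Q\le\frac\gamma{\hat n}+(8+2\gamma)\sqrt{\hat n}\,\Big(\delta+\frac1T\Big)^{1/25}.$$

The term $\gamma/\hat n$ is unavoidable with $\hat n$ classes. Taking $T\ge1/\delta$ and $\hat n=\lceil\delta^{-2/75}\rceil$ gives deficit $O(\delta^{2/75})$. This holds even though the landscape is full of traps. The potential has infinite slope at the corners, so all $\hat n^N$ labelings are local minimizers at every $\epsilon$.

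*Proof.* For $y$ in the simplex, let $S(y)=\operatorname{diag}(y)-yy^{\mathsf T}$. This matrix is positive semidefinite with trace at most one, so $\|S(y)\|_F\le1$. Its derivative in a direction $h$ has squared Frobenius norm
$$|h|^2+2|h|^2|y|^2+2\langle h,y\rangle^2-4\sum_\ell h_\ell^2y_\ell\le3|h|^2,$$
because $\langle h,y\rangle^2\le\sum_\ell h_\ell^2y_\ell$. Thus $\|S(y)-S(y')\|_F^2\le3|y-y'|^2$.

Let $u$ be a local minimizer. Take centered Gaussian vectors $\xi_i\in\mathbb R^{\hat n}$ with $\mathbb E\,\xi_i\xi_j^{\mathsf T}=X_{ij}\,\mathrm{Id}$, and put $z_i=S(u_i)\xi_i$. The entries $z_{i\ell}=u_{i\ell}\langle e_\ell-u_i,\xi_i\rangle$ sum to zero over $\ell$, and they vanish when $u_{i\ell}\in\{0,1\}$. So $F_\epsilon(u+sz)$ is defined and smooth for $s$ near $0$, and its second derivative at $0$ is nonnegative. We have
$$\mathbb E|z_i-z_j|^2\le3|u_i-u_j|^2+2(1-X_{ij}),$$
$$\mathbb E\langle z_i,z_j\rangle\le X_{ij},\qquad \mathbb Ez_{i\ell}^2\ge u_{i\ell}^2(1-u_{i\ell})^2 .$$
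The second derivative of $\sqrt{y(1-y)}$ is $-\frac14(y(1-y))^{-3/2}$. Averaging the second variation therefore gives
$$0\le6E+2\delta-\frac V{4\epsilon},\qquad\text{and so}\qquad\frac V\epsilon\le\frac{24}{25}(F_\epsilon+\delta).$$
Lemma 3.2 with $v=\sqrt{\hat n}$ yields $F_1(u^T)\le4\sqrt{\hat n}\,(\delta+1/T)^{1/25}$.

Now let $u=u^T$, and let $\chi_i$ be the corner chosen for node $i$. Since $\max_\ell u_{i\ell}\ge|u_i|^2$,
$$|u_i-\chi_i|^2\le1-|u_i|^2\le P(u_i)/2.$$
Hence $E(\chi-u)+\gamma\big|\sum_i\mu_i(\chi_i-u_i)\big|^2\le(1+\gamma/2)V(u)$, and (3.4) holds again. The result follows from $1-Q=R(\chi)+\gamma/\hat n$. ∎

## 4. Numerical Scheme

### 4.1. Recursive continuation

To obtain the exponent $1/2$ with many communities, we use recursive bipartitioning, as in [18] and [6, §4.3].

> **Recursive continuation scheme**
>
> Begin with one active community containing all nodes. In each round, do the following for every active community $B$.
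>
> 1. Compute a continuation path $u^0,\dots,u^T$ of the two-class functional on $B$.
> 2. Threshold $u^T$ at $1/2$.
> 3. If this split increases $Q$, replace $B$ by its two parts, both active. Otherwise retire $B$.
>
> Stop when no community is active.

**Theorem 4.1.** *Let $P=P_*$ and $\eta=(6+2\gamma)\sqrt{\delta+1/T}$. On every graph, every possible output of the scheme satisfies*
$$1-Q\le n\eta+\gamma2^{-n}\qquad\text{for all integers }n\ge0.$$
*In particular, if $T\ge N/\gamma$ and $\delta\le1/2$, then*
$$1-Q\le C_\gamma\sqrt\delta\,\log(1/\delta),$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Let $c_n$ and $b_n$ be the cut and volume terms of (1.1) after $n$ rounds, so that $c_0=0$ and $b_0=\gamma$. Regard a retired community $B$ as being split by $\chi\equiv0$, in the round of its retirement and in every later round. By (2.1), the value $R(0)=\gamma\mu(B)^2/2$ is at most the value of $R$ at the rejected split. So (3.3) holds for the split $\chi_B$ of every community in every round.

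Summing over the communities present after $n$ rounds gives
$$c_{n+1}-c_n=\sum_BE(\chi_B),\qquad b_{n+1}-\tfrac12b_n=2\gamma\sum_BZ(\chi_B)^2\ge0.$$
By (3.3) and Cauchy–Schwarz, these two quantities add up to at most $\eta$. The numbers $\tilde b_n=b_n-\gamma2^{-n}$ are nonnegative, and
$$c_{n+1}+\tilde b_{n+1}\le c_n+\tfrac12\tilde b_n+\eta .$$
Thus $c_n+\tilde b_n\le n\eta$. Later rounds do not increase the deficit, which proves the first claim. For the second, use $1/T\le\gamma/N\le\delta$ and take $n=\lceil\log_2(1/\delta)\rceil$. ∎

### 4.2. Scaling

Exact local minimizers are not required. In the variables $x_i=\Phi^{-1}(u_i)$, the Gaussian functional is the smooth, unconstrained function
$$H(x)=\sum_{i,j\in B}p_{ij}\big(\Phi(x_i)-\Phi(x_j)\big)^2+\frac1\epsilon\sum_{i\in B}\mu_ie^{-x_i^2}+2\gamma\Big(\sum_{i\in B}\mu_i\big(\Phi(\sqrt2x_i)-\tfrac12\big)\Big)^2 .$$

**Proposition 4.2.** *Let $\sigma=c_\gamma/(NT)$, with $c_\gamma>0$ small enough. In Definition 2.3, replace local minimality by $|\nabla H|\le\sigma^2$ and $\nabla^2H\succeq-\sigma\,\mathrm{Id}$. Then Theorem 4.1 holds with $2/T$ in place of $1/T$.*

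*Proof.* The chain rule gives
$$\mathcal LF_\epsilon=\sum_{i,j\in B}X_{ij}\partial_i\partial_jH+2\sum_{i\in B}x_i\partial_iH.$$
For $\epsilon\ge1$ we have $|\partial_iH|\le Ce^{-x_i^2/2}$, where constants depend only on $\gamma$. Hence $(x_i\partial_iH)^2\le C|\partial_iH|\le C\sigma^2$, and $\mathcal LF_\epsilon\ge-C'|B|\sigma$. By (3.1), the conclusion of Theorem 3.1 holds with $\delta_B+|B|/(NT)$ in place of $\delta_B$. The added terms sum to $1/T$ over any partition, and local minimality was used nowhere else. ∎

For a function that is bounded below and has a Lipschitz Hessian, the cubic Newton method [17] decreases the value monotonically and reaches such a point in $O(\sigma^{-3})$ iterations. The implied constant depends on the Lipschitz constant and the initial gap to the infimum. Here both are bounded in terms of $\gamma$. Fewer than $2N$ sets $B$ occur, so with $T=\lceil N/\gamma\rceil$ the whole scheme takes polynomially many iterations.

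### 4.3. On the choice of potential

For a double well $P$, call an exponent $\alpha\ge0$ *valid* if there is a constant $C$ with the following property. On every graph, for all sufficiently large $T$, every possible output of the scheme has
$$1-Q\le C(1-Q^*)^\alpha.$$
Let $\alpha(P)$ be the supremum of the valid exponents.

**Theorem 4.3 (uniqueness of the Gaussian well).** *We have $\alpha(P_*)=1/2$, and $\alpha(P)<1/2$ for every other double well $P$.*

The proof is in the appendix. It perturbs a one-dimensional interface by changing the weights. To first order, one linear functional of the perturbation decides stability, and another decides the potential's share of the energy. The two are proportional only when $gg''$ is constant, where $g=\sqrt P$, and this forces $P=P_*$. For every other well, some stable interface keeps more than half of its energy in the potential.

The theorem concerns the worst case over all continuation paths. The bad paths we construct jump between distant local minimizers, so we do not claim that a particular solver follows them.

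**Remark 4.4.** In [6] the potential has the same weight at every node. If $\mu_i$ is replaced by $1/N$ in $V$, the stability inequalities are unchanged, and in Proposition 3.3 we take $v=|B|/N$. Rounding loses at most the factor $N\max_i\mu_i$, the ratio of maximum to mean degree. Theorem 3.4 and the first bound of Theorem 4.1 then hold with $8+2\gamma$ and $6+2\gamma$ multiplied by this ratio.

## 5. Examples

**Tori.** In terms of $\delta$, no method at all can have an exponent above $1/2$. Consider the discrete torus $\mathbb Z_n^d$, with $d$ fixed and $n$ large. Let $X$ be the Gram matrix of the translates of $\prod_{a=1}^d(L-|x_a|)_+$, normalized in $\ell^2$, where $L=\lfloor n^{d/(d+2)}\rfloor$. Then $1-X_{ij}\le3/(2L^2)$ on edges, and the mean entry of $X$ is at most $(4L/n)^d$. Hence
$$\delta=O\big(n^{-2d/(d+2)}\big).$$

Now take a partition with deficit $D\le\gamma/4$. Communities with $\mu(A)\le2D/\gamma$ cover at least half of the nodes. At least $|A|^{1-1/d}$ edges leave any set with $|A|\le n^d/2$ [5]. Therefore $D\ge(2D/\gamma)^{-1/d}/(4dn)$, and
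$$1-Q^*\ge c\,n^{-d/(d+1)}\ge c'\,\delta^{(d+2)/(2d+2)}.$$
The last exponent tends to $1/2$ as $d$ grows.

**Isolated nodes.** Theorem 3.1 fails if $\Psi(y)$ is replaced by $y$. Take $N$ isolated nodes with equal loops, so that $\delta=\gamma/N$. Put $u=0$ on a quarter of them and $u=0.9$ on the rest. Then $Z>0$, $P_*'(0.9)<0$, and $P_*''(0.9)>0$. So $u$ is a local minimizer when $\epsilon$ solves $P_*'(0.9)/\epsilon+4\gamma Z=0$. Here $E=0$, while $V/\epsilon$ is a positive constant independent of $N$.

**Maximum cut.** On a loopless graph, drop the balance term and take $E=\sum_{ij}p_{ij}(u_i+u_j-1)^2$. For binary $u$, this is the fraction of uncut weight. Let $X$ solve the Goemans–Williamson relaxation [12], and put $\delta'=\frac12\sum_{ij}p_{ij}(1+X_{ij})$. Applying (3.2) to $u_i$ and $1-u_j$ gives (3.1) with $\delta'$ in place of $\delta_B$. As in Proposition 3.3, thresholding the end of any continuation path leaves at most $6\sqrt{\delta'+1/T}$ of the weight uncut. This is the order achieved by hyperplane rounding.

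## 6. Conclusion

The constant that minimizes the convex relaxations of balanced TV is a provably good starting point for the Ginzburg–Landau relaxation. If the graph has modularity close to one, then every slow descent from it ends at a partition with modularity close to one, for the potentials given here. The potential has no effect on the $\Gamma$-limit, but it does affect the worst-case exponent, and the Gaussian well alone attains $1/2$.

Our constants are not optimized, and we report no experiments. We have not determined whether the logarithm in Theorem 4.1 is needed in full, or the best exponent for the multiclass functional. The proofs use second-order stability, so they do not apply directly to the Merriman–Bence–Osher iteration of [6].

## Appendix A. Deferred proofs

We first build a weighted path whose energy grows quickly with the strength of the potential.

**Lemma A.1.** *Let $P$ be a double well. The following holds for every $\theta\in(0,1/2)$ if $P=P_*$, and for some $\theta\in(1/2,1)$ otherwise.*

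*There are positive numbers $c_1,\dots,c_q$, a positive probability vector $(\nu_0,\dots,\nu_q)$, a number $r>1$, and, for each $\lambda\ge1$, a local minimizer $y^\lambda\in[0,1]^{q+1}$ of*
$$H_\lambda(y)=\sum_{i=1}^qc_i(y_i-y_{i-1})^2+\lambda\sum_{i=0}^q\nu_iP(y_i),$$
*such that, with $h(\lambda)=H_\lambda(y^\lambda)$:*

- *(a) $h(\lambda')\le H_{\lambda'}(y^\lambda)$ whenever $\lambda'\ge\lambda$;*
- *(b) $h$ is continuous on $[1,r]$, and $h(r)>r^\theta h(1)$;*
- *(c) $y^\lambda_0<1/2<y^\lambda_q$.*

*Proof.* **Step 1: choice of weights.** Let $g=\sqrt P$. Suppose first that $gg''$ is a constant $-c$. Concavity and the boundary values force $c>0$. The difference $g-\sqrt c\,I$ vanishes at the endpoints, and its second derivative has the same sign as the difference itself. It is therefore zero, and $P=P_*$. In this case put $\zeta=0$.

Otherwise, $g^2$ and $g^3g''$ are linearly independent. We can then choose $\zeta_0\in C_c(0,1)$ with
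$$\int\zeta_0g^2>0,\qquad A:=\int\zeta_0g^3g''>0.$$
Put $\zeta=s\zeta_0$, with $s>0$ small.

In both cases define
$$\rho(x)=1+\int_0^x\zeta g',\qquad a=\rho g,\qquad b=\rho/g+\zeta.$$
For small $s$ these functions are positive on $(0,1)$, and
$$a'=bgg',\qquad bg^2-a=\zeta g^2.\tag{A.1}$$

**Step 2: a stable continuum interface.** For small $\beta>0$, consider functions $y\in H^1(\beta,1-\beta)$ near the identity, and let
$$\mathcal D(y)=\int_\beta^{1-\beta}a\,y'^2+\frac{a(\beta)}\beta y(\beta)^2+\frac{a(1-\beta)}\beta\big(1-y(1-\beta)\big)^2,\qquad\mathcal V(y)=\int_\beta^{1-\beta}b\,P(y).$$
By (A.1), the identity is a critical point of $\mathcal D+\mathcal V$. To compute the second variation in a direction $gf$, use $((gf)')^2=g^2f'^2+g'(gf^2)'$, integrate by parts, and apply (A.1). Half of it equals
$$\int ag^2f'^2+\int\zeta g^3g''f^2+g(\beta)\Big(\frac{g(\beta)}\beta-g'(\beta)\Big)\sum_{x\in\{\beta,1-\beta\}}a(x)f(x)^2 .\tag{A.2}$$

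The coefficient of the last sum is nonnegative by concavity. If $P=P_*$, it is positive, so (A.2) is coercive on $H^1$. Otherwise, let $\bar f$ be the mean of $f$ on a fixed compact subinterval of $(0,1)$ containing the support of $\zeta_0$. Poincaré's inequality on that interval bounds (A.2) below by
$$\tfrac12\int ag^2f'^2+\tfrac12sA\bar f^{\,2}$$
for small $s$, independently of $\beta$. Fix such an $s$. Then (A.2) is again coercive for each small $\beta$.

At the identity,
$$\mathcal V-\mathcal D=\int\zeta g^2-\beta\big(a(\beta)+a(1-\beta)\big),$$
and $\mathcal D\to\int_0^1a\in(0,\infty)$ as $\beta\to0$. So for $\theta$ as in the statement we can fix $\beta$ such that
$$(1-\theta)\mathcal V>\theta\mathcal D.\tag{A.3}$$
By coercivity, there is a closed $H^1$ ball about the identity on which $\mathcal D+\mathcal V$ grows quadratically from the center. Take it small enough that its functions have values in a compact subset of $(0,1)$.

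**Step 3: discretization.** Restrict to piecewise linear functions on a uniform mesh, and evaluate $\mathcal V$ by the trapezoidal rule. The ball is equicontinuous, so the quadrature error tends to zero uniformly on it as the mesh is refined. The identity is piecewise linear, so the discrete minimizers over the ball converge to it. For a fine mesh, all of them are interior and satisfy (A.3). The discrete energy is that of a weighted path with two extra end nodes, held at $y_0=0$ and $y_q=1$.

Give these end nodes a mass $\Lambda$, and let them range over $[0,1/4]$ and $[3/4,1]$. Together with the ball, this defines a compact set $U\subset[0,1]^{q+1}$. As $\Lambda\to\infty$, minimizers of $H_1$ over $U$ accumulate only at minimizers with the ends held fixed.

Fix $\Lambda$ large. All minimizers are then interior to $U$ relative to the cube. They satisfy (A.3), since the end masses only add to the potential. We also require $\Lambda P(1/4)>\max_ic_i$.

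By compactness, there is $r>1$ such that, for $1\le\lambda\le r$, every minimizer of $H_\lambda$ over $U$ is relatively interior and has more than a fraction $\theta$ of its energy in the potential term. Let $y^\lambda$ be one of them. On $[1,r]$ the function $h$ is concave and Lipschitz, with supergradient $\sum_i\nu_iP(y_i^\lambda)$. So $\lambda h'>\theta h$ almost everywhere, which gives (b).

For $\lambda>r$, let $y^\lambda$ minimize $H_\lambda$ over the larger set $\{y_0\le1/4,\ y_q\ge3/4\}$. A step from $0$ to $1$ has energy at most $\max_ic_i$, so neither constraint is active. Properties (a) and (c) follow. Finally, divide all weights by the total mass. ∎

*Proof of Theorem 4.3.* Theorem 4.1 gives $\alpha(P_*)\ge1/2$. It remains to show that $\alpha(P)\le1-\theta$ for $\theta$ as in Lemma A.1. Let $\tau>0$ be small. Constants below do not depend on $\tau$.

**The graph.** We prescribe the $\mu_i$ and the off-diagonal $p_{ij}$, and let loops supply the rest of each degree. Fix $\kappa_*\in(0,1)$ with $\kappa_*\max_ic_i\le\min_i\nu_i$. A copy of the path with volume $v$ and scale $\kappa\le\kappa_*$ has
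$$\mu_i=v\nu_i,\qquad p_{i-1,i}=v\kappa c_i/2.$$
Its contribution to $E+V/\epsilon$ is $v\kappa H_{1/(\epsilon\kappa)}$.

Put $\kappa_s=\tau r^s$ and $v_s=v_0r^{-(1-\theta)s}$. Here $v_0$ is a constant so small that $\sum_{s\ge0}v_s\le1/2$ and $v_0h(1)<1/4$. Let $S$ be the last index with $\kappa_S\le\kappa_*$, and let $n=\lceil1/\tau\rceil$. The graph is the disjoint union of:

- for each $0\le s\le S$, $2n$ copies of the path, each with volume $v_s/2n$ and scale $\kappa_s$;
- $2n$ isolated nodes of equal volume, with total volume $\omega=\frac12\big(1-\sum_{s\le S}v_s\big)\ge\frac14$;
- a *reservoir* of $n$ nodes of equal volume, also with total volume $\omega$, joined by $p_{ij}=K\tau\mu_i\mu_j$, where $K=1+|P''(1/2)|$.

Taking each path and each remaining node as a community shows that
$$1-Q^*\le(K+\gamma)\tau.$$

**The path while $1/\epsilon<\tau$.** Keep the reservoir at $1/2$. Set half of the isolated nodes, and half of the copies at each scale, identically to $0$. Set the other halves to $1$. This state has energy $\omega/\epsilon\le F_\epsilon(u^0)$. We check that it is a local minimizer.

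Use the subscript $1$ for contributions from the reservoir and $2$ for the rest. For $y\le1/2$, concavity gives $g(y)\ge2y$ and $\int_0^1g\ge1/2$, so $\Psi(y)\le2yg(y)\le P(y)$. Near our state we therefore have $|Z_2|\le V_2$, and
$$F_\epsilon\ge E_1+V_1/\epsilon+2\gamma Z_1^2+\big(1/\epsilon-4\gamma|Z_1|\big)V_2\ge E_1+V_1/\epsilon+2\gamma Z_1^2 ,$$
with equality at the state itself. The right side has zero gradient there. In the reservoir variables $z_i=u_i-1/2$, with mean $\bar z$, its quadratic part is
$$2K\tau\omega\sum_i\mu_i(z_i-\bar z)^2+\frac{P''(1/2)}{2\epsilon}\sum_i\mu_iz_i^2+2\gamma\,\Psi'(1/2)^2\omega^2\bar z^2 .$$
This is positive definite for small $\tau$.

**The path once $1/\epsilon\ge\tau$.** Let $s\le S$ be the largest index with $\kappa_s\le1/\epsilon$, and put $\lambda=1/(\epsilon\kappa_s)$. Give half of the copies at scale $\kappa_s$ the values $y^\lambda$, and the other half the values $1-y^\lambda$. At every other scale, set half of the copies to $0$ and half to $1$. Set the reservoir to $0$ and the isolated nodes to $1$.

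Each component locally minimizes its own part of $E+V/\epsilon$, and $Z=0$. So this state is a local minimizer, with energy $v_s\kappa_sh(\lambda)$.

While $s$ is unchanged, the descent condition is (a). At the finitely many transitions it holds for all large $T$, by continuity of $h$ and the strict inequalities
$$v_0\kappa_0h(1)<\omega\tau,\qquad v_{s+1}\kappa_{s+1}h(1)=v_s\kappa_sr^\theta h(1)<v_s\kappa_sh(r).$$

**The output.** By (c), thresholding at $\epsilon=1$ cuts an edge in every copy at scale $\kappa_S$. Hence
$$E(\chi)\ge v_S\kappa_S\min_ic_i=v_0\,\tau^{1-\theta}\kappa_S^\theta\min_ic_i\ge c\,\tau^{1-\theta},$$
since $\kappa_S>\kappa_*/r$. Both $E(\chi)$ and $|Z(\chi)|$ are at most $v_S$, which tends to zero with $\tau$. By (2.1), the split is accepted.

Later splits only add cut edges, so the output has $1-Q\ge c\,\tau^{1-\theta}$. Letting $\tau\to0$ gives $\alpha(P)\le1-\theta$. ∎
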